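\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Mix}{\textsc{MixCC}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\eps}{\varepsilon}

\title{NIC Failures Need Not Add Up: An Approximate Max-Flow Min-Cut Theorem for In-Network AllReduce on Rail Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a rail cluster, each of a server's $g$ NICs is wired to its own rail switch, and a full-duplex fabric joins the rails. When the switches aggregate, AllReduce uses every NIC at line rate, and failures on different rails break different aggregation trees. We ask what rate can be guaranteed if one server loses up to $f_1\le g/2$ NICs and every other server loses up to $f_2\le f_1$. We work in the bandwidth-bound model, with switches that can compute over a finite field. The worst minimum cut between two servers is $g-f_1-f_2+\kappa$, where $\kappa\le f_2$ is a cut parameter of the fabric. We give a linear code, \Mix, with which any number of servers nearly attain this two-server rate. On every fabric, if $f_2\le g/3$, it loses only a factor $1+O(f_2\log f_2/g)$ in the term $\kappa$, and nothing if $f_2\le1$. On a full mesh it is exactly optimal among all algorithms, in the worst case over failure locations. Once servers can lose more than half of their NICs, the two-server rate is unattainable in general. The code uses no server as a relay, and each server needs to know only the bounds $f_1,f_2$ and its own failures.
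\end{abstract}

\section{Introduction}
\label{sec:intro}

A training server can survive the loss of a NIC. Its GPUs reach the remaining NICs over NVLink, and the job continues with less bandwidth. Chen et al.~\cite{chen} asked how much such a straggler must slow down AllReduce. Their switches only forward, and their answer is that a straggler costs almost nothing while it keeps half of its bandwidth. The reason is slack. A ring makes each server send its vector about twice, a straggler has to send it only once, and its healthy peers can do the rest.

Switches that aggregate~\cite{sharp,switchml} use up this slack. With $g$ NICs per server, each on its own rail, an $n$-element AllReduce takes time $n/g$, about half that of a ring. A failure now does harm beyond the lost bandwidth, because a rail can add up its share only if every server still reaches it. One failed NIC per rail, spread over different servers, breaks all $g$ aggregation trees. The trees can be repacked, but the packing depends on where every failure is and may need servers as relays. \emph{We ask how fast AllReduce can be guaranteed to run when any number of servers lose a few NICs each, and whether anyone needs to know all the failure locations.}

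Our approach starts from padding. A server can avoid its dead NICs by adding a vector that cancels its data on them. If all servers draw their padding from one subspace, the padding in the sum stays in that subspace, however many servers there are. The fabric then has to erase the subspace. For this it must compute a linear map of deficient rank whose rows and columns are otherwise in general position. A generic network code has the general position but full rank. We lower its rank by subtracting a Schur complement that involves only a few nearby rails, and we show that on every fabric this correction can be spread thinly.

The paper has three contributions. Throughout, one server loses at most $f_1$ NICs and every other server at most $f_2\le f_1$.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Lower bounds.} For $f_1\le g/2$ we compute the worst minimum cut $R^\star$ between two servers, and give conditions under which it also limits larger clusters. We show that beyond one half, three servers can be strictly slower than any two (Section~\ref{sec:lower}).
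\item \textbf{An algorithm that approaches the two-server rate on every fabric.} This is the main result. For $f_1\le g/2$ and $f_2\le g/3$, the time of \Mix\ is within a factor $1+O(f_2^2\log f_2/g^2)$ of $n/R^\star$ for large $n$, whatever the number of servers. It attains $R^\star$ if $f_2\le1$, and on a mesh for all $f_2\le f_1\le g/2$ (Table~\ref{tab:main} and Section~\ref{sec:alg}).
\item \textbf{Comparison with reduce-scatter and allgather.} On a mesh with $f\le g/2$ failures per server, every such algorithm can need $2(1-f/g)$ times the fabric bandwidth of \Mix\ to keep the surviving NICs at line rate. This holds even if it codes, relays and knows the failures (Section~\ref{sec:eval}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Rates, in units of one NIC, for $f=f_2\le f_1\le g/2$. The parameter $\kappa$ is defined in \eqref{eq:kappa}, and $\eps=\min\{1,\,12(f-1)\ln(6f)/g\}$. The rates of \Mix\ hold for any number of servers.}
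\label{tab:main}
\begin{tabular}{@{}lcc@{}}
\toprule
Fabric & Two-server rate $R^\star$ (Thm.~\ref{thm:cut}) & \Mix\ (Thms.~\ref{thm:main}, \ref{thm:mesh})\\
\midrule
Mesh with link bandwidth $c$ & $g-f_1-f_2+\min\{f,\,cf(g-f)\}$ & $R^\star$\\
Any fabric, $f\le1$ and $g\ge3$ & $g-f_1-f_2+\kappa$ & $R^\star$\\
Any fabric, $2\le f\le g/3$ & $g-f_1-f_2+\kappa$ & $g-f_1-f_2+\kappa/(1+\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Motivation}
\label{sec:background}

\noindent\textbf{Rails and in-network aggregation.}
In a rail topology~\cite{railonly}, the $v$-th NIC of every server attaches to the same switch, called rail $v$. Like Chen et al., we treat a server as one endpoint that can use any of its working NICs. We also keep track of where each NIC leads, and we let switches compute. With slowdown $\ell=g/(g-f_1)$, the lower bound of~\cite{chen} is the larger of a total-traffic term and $\ell n/g=n/(g-f_1)$. Aggregation removes the first term. Our results say how much fabric is needed to attain the second. They do not improve on~\cite{chen} when switches only forward.

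\smallskip\noindent\textbf{Tree packing after a failure.}
Bandwidth-optimal schedules are usually built by packing trees~\cite{forestcoll,dualcoll}. Yang~\cite{yang} proves that, when all switches can add and copy, the best schedule that handles slices of the vector independently is a fractional Steiner tree packing. Such a packing is NP-hard to optimize in general and is specific to one network. Yang considers coding across slices separately, and we do not claim that a gain from coding is new in itself. Zhou and Sun~\cite{zhousun} allow arbitrary coding on networks without switches. They place the rate between a cut bound and a packing of reduce and broadcast trees, and leave a gap of up to a factor two on standard topologies.

\smallskip\noindent\textbf{Coding for sums.}
For multicast, network coding attains the minimum cut, and one code can serve many failure patterns~\cite{acly,km}. For sums there is no such general theorem: connectivity fails to suffice already with three sources and three sinks~\cite{rl}. The closest positive result comes from gradient coding~\cite{yeabbe,jm}. With one receiver, Jahani-Nezhad and Maddah-Ali~\cite{jm} obtain rate $r-s$ when each summand reaches $r$ relays and any $s$ relays are lost. For us this gives $g-2f$ when every server loses $f$ NICs. It is the special case of our code that leaves the fabric idle, and the padding idea is theirs in polynomial form. Hierarchical aggregation schemes~\cite{st,lu} also serve one receiver, and in~\cite{lu} the relays communicate with each other. Our subject is the exact value of limited bandwidth between the relays, arranged in an arbitrary graph.

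\smallskip\noindent\textbf{Problem settings.}
We consider two kinds of fabric.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{Mesh.} Every two rails are joined by a link of bandwidth $c\ge0$.
\item \textbf{Arbitrary fabric.} The rails lie in any graph of switches, with any link bandwidths. The graph may be disconnected and may contain switches that are not rails.
\end{itemize}

\section{Theoretical Lower Bounds}
\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}.

\paragraph{Problem setting.}
There are $q\ge2$ servers. Server $i$ holds $\mathbf x_i\in\F^n$, for a finite field $\F$, and must output $\mathbf s=\sum_i\mathbf x_i$ on all inputs. Integer gradients fit this model if $\F$ is a large enough prime field. The \emph{fabric} is a finite graph $(V,E)$ whose vertices are switches, $g$ of which are rails. A link $e$ carries $c_e>0$ elements per time unit in each direction, and a working NIC carries one. The \emph{failure set} $F_i$ consists of the rails that server $i$ cannot reach. A failure pattern is within the \emph{budget} $(f_1,f_2)$ if one server has $|F_i|\le f_1$ and all others have $|F_i|\le f_2$. We always write $f=f_2$.

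An algorithm is a sequence of transfers whose schedule does not depend on the data. Each transferred element is an arbitrary function of what its sender holds. The completion time $T$ charges for bandwidth only, and not for latency, memory or computation. A family of algorithms \emph{achieves rate} $R$ if, for every $R'<R$, it has $T\le n/R'$ for all large $n$. An algorithm is \emph{single-pass} if everything a server sends is a function of its own input.

For $A\subseteq V$, let $r(A)$ be the number of rails in $A$, and let $d(A)$ be the total bandwidth of the fabric links with exactly one end in $A$. With $x^+=\max\{x,0\}$, put
\begin{equation}
\label{eq:kappa}
\kappa=\min_{A\subseteq V:\ r(A)\le g/2}\bigl\{d(A)+(f-r(A))^+\bigr\},
\qquad R^\star=g-f_1-f_2+\kappa .
\end{equation}
The empty set shows that $\kappa\le f$. On a mesh, the quantity $ca(g-a)+(f-a)^+$ is concave for $0\le a\le f$ and nondecreasing for $f\le a\le g/2$. Its minimum is therefore at $a=0$ or $a=f$, and $\kappa=\min\{f,cf(g-f)\}$.

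\paragraph{At most half of the NICs fail.}
The two worst servers determine a limit on the rate.

\begin{theorem}[Two-server bound]
\label{thm:cut}
Let $f_2\le f_1\le g/2$. In a two-server cluster, the smallest minimum cut between the servers over all patterns within the budget is $R^\star$. In each of the following cases, some pattern within the budget forces $T\ge n/R^\star$, even for an algorithm designed for that pattern:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $q=2$;
\item $q$ is arbitrary and the algorithm is single-pass;
\item $q$ is arbitrary and a set with at most $f$ rails attains the minimum in \eqref{eq:kappa}, as happens on a mesh.
\end{enumerate}
\end{theorem}

\paragraph{More than half of the NICs fail.}
Past one half, cuts between pairs of servers no longer determine the rate.

\begin{theorem}[One half is the threshold]
\label{thm:half}
Let $g/2<f<g$, and take the mesh with $c=1/f$. A cluster of two servers with at most $f$ failures each can always achieve rate $g-f$. Some cluster of three such servers cannot, with any algorithm.
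\end{theorem}

\paragraph{Reduce-scatter followed by allgather.}
Call an algorithm \emph{two-phase} if each coordinate has an owner, which may be a server or a switch, and the transfers split into two self-contained parts. The first part delivers each coordinate of $\mathbf s$ to its owner. The second part has only these values as inputs and delivers them to all servers. Each part may code arbitrarily, and the two may overlap in time. Every packing of reduce and broadcast trees is two-phase.

\begin{theorem}[Two-phase bound]
\label{thm:twophase}
Let $1\le f\le g/2$. On a mesh with $q=g$ servers, let server $j$ lose rails $j+1,\dots,j+f$ modulo $g$. Every two-phase algorithm satisfies
\[
\frac nT\le g-f-\frac{f\,(1-cg/2)}{g-1}.
\]
If it is also single-pass, then $n/T\le cg(g-f)/2$.
\end{theorem}

\paragraph{Takeaway.}
In the worst case the two stragglers each lose bandwidth, and the fabric can return at most $\kappa$ of it. The next section shows that further stragglers cost little or nothing more.

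\section{Algorithm Design}
\label{sec:alg}

Call an algorithm \emph{oblivious} if the programs of the switches depend only on the fabric and the budget, and the program of a server depends in addition only on its own failure set. In particular, no program depends on $q$.

\begin{theorem}[Arbitrary fabrics]
\label{thm:main}
Let $f=f_2\le f_1\le g/2$ and $f\le g/3$. Put $\eps=0$ if $f\le1$, and otherwise
\[
\eps=\min\Bigl\{1,\ \frac{12(f-1)\ln(6f)}{g}\Bigr\}.
\]
On every fabric there is an oblivious, single-pass, linear algorithm that achieves rate
\[
g-f_1-f_2+\frac{\kappa}{1+\eps}
\]
for every number of servers and every failure pattern within the budget.
\end{theorem}

\begin{theorem}[Meshes]
\label{thm:mesh}
On a mesh, for all $f_2\le f_1\le g/2$, an algorithm with the same properties achieves rate $R^\star$.
\end{theorem}

We compute over a sufficiently large finite extension $\K$ of $\F$. Grouping coordinates into symbols of $\K$ preserves sums and rates.

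\subsection{Four-Stage Decomposition}
\label{sec:stages}

The vector is processed in blocks. Per block, each NIC carries $L$ symbols in each direction. We call these positions \emph{lanes}, and write $\Lambda$ for the set of all $gL$ lanes. A set $F$ of rails also denotes its lanes, and a bar denotes the complement in $\Lambda$. Subscripts on a matrix select rows and then columns.

A \emph{$k$-mixer} is a $\Lambda\times\Lambda$ matrix $M$ of rank $gL-k$ such that, for every set $F$ of $f$ rails, the rows in $\bar F$ are linearly independent and so are the columns in $\bar F$. This forces $k\le fL$. The identity is a $0$-mixer. Placing two mixers side by side on disjoint lanes gives a mixer, and their values of $k$ and $L$ add.

For example, let $f=L=1$ and let each rail pass its symbol to the next one around a cycle. The map $Z_v=Y_v-Y_{v-1}$ is a $1$-mixer. A server can subtract a constant from all its entries to make the entry on its dead NIC zero, and the mixer erases that constant. Any $g-1$ of the differences determine the last one.

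Given a $k$-mixer $M$, a block holds $N=(g-f_1-f_2)L+k$ symbols of each input. Call a server \emph{ordinary} if $|F_i|\le f_2$. At most one server is not ordinary, and it knows this from its own failures. An ordinary server enlarges $F_i$ to exactly $f_2$ rails, and the exceptional server enlarges it to exactly $f_1$ rails.

\begin{lemma}[Padding matrices]
\label{lem:pad}
There are matrices $G,K,K'$ with rows indexed by $\Lambda$, and with $N$, $f_2L-k$ and $(f_1-f_2)L$ columns respectively, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if $F$ has $f_2$ rails, the columns of $M_{\Lambda\bar F}$ and $MK$ span $\im M$, and $M_{\bar F\Lambda}[G\ K\ K']$ is invertible;
\item if $F$ has $f_1$ rails, the columns of $M_{\Lambda\bar F}$, $MK$ and $MK'$ span $\im M$, and $M_{\bar F\Lambda}[G\ K]$ is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases the columns of $M_{\Lambda\bar F}$ are independent, and the number of added columns is exactly the number needed to reach $\dim\im M=gL-k$. The added columns can be any vectors of $\im M$, so some choice spans it. In both cases $M_{\bar F\Lambda}$ is surjective and the product is square, so some choice makes it invertible. Each requirement therefore says that a nonzero polynomial in the entries of $G,K,K'$ does not vanish. There are finitely many requirements, so one choice meets them all when $\K$ is large.
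\end{proof}

\paragraph{Stage 1: Pad and upload.}
Let $x_i\in\K^N$ be the block of server $i$. The server finds $y_i\in\K^\Lambda$, zero on $F_i$, and padding vectors $\xi_i,\zeta_i$ with
\[
My_i=M(Gx_i+K\xi_i+K'\zeta_i),
\]
where $\zeta_i=0$ if it is ordinary. The spanning conditions of Lemma~\ref{lem:pad} give a solution that is linear in $x_i$. The server sends each entry of $y_i$ outside $F_i$ to its rail.

\paragraph{Stage 2: Add.}
Each rail adds what arrives on each lane and treats silence as zero. Together the rails hold $Y=\sum_iy_i$.

\paragraph{Stage 3: Mix.}
The fabric computes $Z=MY$, leaving each entry of $Z$ at its own rail.

\paragraph{Stage 4: Download and decode.}
Each rail sends its entries of $Z$ to all servers it reaches. By linearity,
\[
Z=M\Bigl(G\sum_ix_i+K\sum_i\xi_i+K'\sum_i\zeta_i\Bigr).
\]
An ordinary server recovers $\sum_ix_i$ by inverting the matrix in (i). The exceptional server knows $\sum_i\zeta_i$, which is its own padding. It subtracts that term and inverts the matrix in (ii).

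\subsection{Mixer Construction}
\label{sec:mixers}

\paragraph{Meshes.}
Let $D=g-f$ and take $L=D$. Choose Vandermonde vectors $a_1,\dots,a_g\in\K^D$, any $D$ of which form a basis. Rail $v$ holds $Y_v\in\K^D$ and sends the single symbol $Y_v^\top a_u$ to each other rail $u$. Rail $u$ outputs
\begin{equation}
\label{eq:mesh}
Z_u=\sum_v(Y_v^\top a_u)\,a_v=Xa_u,\qquad\text{where } X=\sum_va_vY_v^\top\in\K^{D\times D}.
\end{equation}
The inputs of any $D$ rails map bijectively to $X$, and $X$ maps bijectively to the outputs of any $D$ rails. So the rank is $D^2=gD-fD$, and this is an $fD$-mixer. No switch ever holds $X$. The exchange of inner products is in the style of product-matrix regenerating codes~\cite{rsk}.

\paragraph{Arbitrary fabrics: a generic code.}
An \emph{anchor} assigns a weight $h_v\in[0,1]$ to each rail so that
\begin{equation}
\label{eq:anchor}
h(A)\le d(A)+\bigl(f-r(V\setminus A)\bigr)^+\qquad\text{for all }A\subseteq V,
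\end{equation}
where $h(A)$ is the total weight in $A$. Its \emph{mass} is $h(V)$. The condition says that $h$ can flow into any $f$ rails, with each of them absorbing at most one unit. The next three lemmas are proved in Appendix~\ref{app:general}.

\begin{lemma}[Anchors exist everywhere]
\label{lem:anchor}
If $1\le f\le g/3$, every set $B$ of $f$ rails supports an anchor $h^B$ of mass $\kappa$.
\end{lemma}

\begin{lemma}[Generic code]
\label{lem:generic}
Let $h$ be an anchor, let $0<\theta\le1$, and let $Q$ consist of $\lfloor\theta Lh_v\rfloor$ lanes of each rail $v$. Using $\theta c_eL+O(\sqrt L)$ symbols in each direction of each link $e$, the fabric can compute a linear map $P$ on the lanes with the following properties. The matrix $P_{\bar Q\bar Q}$ is invertible. For every set $F$ of $f$ rails, $P_{\bar F\bar Q}$ has independent rows and $P_{\bar Q\bar F}$ has independent columns.
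\end{lemma}

\paragraph{Lowering the rank.}
Replace $P$ by its skeleton approximation~\cite{gtz},
\begin{equation}
\label{eq:skeleton}
M=P_{\Lambda\bar Q}\,P_{\bar Q\bar Q}^{-1}\,P_{\bar Q\Lambda}.
\end{equation}
The left factor is injective and the right factor is surjective, because both contain $P_{\bar Q\bar Q}$. Hence $M$ has rank $gL-|Q|$. Its rows in $\bar F$ are independent because those of $P_{\bar F\bar Q}$ are, and likewise for its columns. Thus $M$ is a $|Q|$-mixer.

The matrices $M$ and $P$ agree outside the block $Q\times Q$. On that block $P-M$ is the Schur complement
\[
C=P_{QQ}-P_{Q\bar Q}P_{\bar Q\bar Q}^{-1}P_{\bar QQ}.
\]
So the fabric computes $MY$ by running $P$ once and correcting the lanes of $Q$. Their inputs $Y_Q$ travel to one switch, which multiplies them by $C$. The results return along the same paths and are subtracted from the outputs on $Q$.

The matrix $P_{\Lambda\bar Q}P_{\bar Q\Lambda}$ is also a $|Q|$-mixer, for the same reasons. It needs no correction, but it runs $P$ twice. The purpose of \eqref{eq:skeleton} is to avoid this factor two.

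\paragraph{Spreading the correction.}
A \emph{station} consists of a set $B$ of $f$ rails, a hub $u\in B$, and a simple path from each $v\in B$ to $u$. Its \emph{load} on a link is the sum of $h^B_v$ over the rails $v$ whose paths use that link.

\begin{lemma}[Spreading]
\label{lem:spread}
Let $1\le f\le g/3$ and $\kappa>0$, and put $\eps_0=12(f-1)\ln(6f)/g$. Some probability distribution on stations has expected load at most $\eps_0c_e$ on every link $e$.
\end{lemma}

\subsection{Time Analysis}
\label{sec:time}

Suppose that the fabric computes a $k$-mixer with at most $\tau c_e$ symbols in each direction of each link. One block is then a fixed sequence of, say, $b$ steps. In period $t$, perform step $j$ of block $t-j$ for every $j$. Steps in the same period belong to different blocks and so do not wait for each other. Each period carries the traffic of at most one block, and only $b$ extra periods are needed in total. The algorithm therefore achieves rate
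\begin{equation}
\label{eq:rate}
\frac{(g-f_1-f_2)L+k}{\max\{L,\tau\}}.
\end{equation}
It is linear, single-pass and oblivious by construction. Below, the constants in $O(\cdot)$ do not depend on $L$.

\begin{proof}[Proof of Theorem~\ref{thm:mesh}]
Use $m=\lfloor L\min\{c,1/D\}\rfloor$ copies of \eqref{eq:mesh}, and the identity on the remaining $L-mD$ lanes of each rail. Each link carries $m\le cL$ symbols per direction, and $k=mfD=\kappa L-O(1)$. Let $L\to\infty$ in \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa=0$, use the identity. Otherwise $f\ge1$.

Suppose first that $\eps_0\le1$, and put $\theta=1/(1+\eps_0)$. For each station of probability $\pi$ in Lemma~\ref{lem:spread}, set aside $\lfloor\pi L\rfloor$ lanes per rail. On these lanes compute \eqref{eq:skeleton}, using the anchor, hub and paths of that station. Use the identity on any remaining lanes. The combined mixer has $k=\theta\kappa L-O(1)$. In each direction of link $e$, the generic codes send at most $\theta c_eL+O(\sqrt L)$ symbols and the corrections send at most $\theta\eps_0c_eL$. The total is at most $c_eL+O(\sqrt L)$. As $L\to\infty$, the rate \eqref{eq:rate} tends to $g-f_1-f_2+\theta\kappa$.

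If $\eps_0>1$, take any anchor of mass $\kappa$, put $\theta=1/2$, and use the mixer that runs $P$ twice. This gives the same rate with $\theta=1/2$.
\end{proof}

\subsection{Extensions to Changing Failures}

The switches never use the failure sets, so these sets may change from block to block within the budget. A server must know its own set before it uploads a block, and we assume that the set stays fixed until that block is downloaded. A failure inside the fabric is different. The theorems apply to the surviving fabric, but the mixer must be rebuilt.

\section{Evaluation}
\label{sec:eval}

We compare proved rates and bounds; we ran no simulations. Table~\ref{tab:eval} uses the cluster of Theorem~\ref{thm:twophase} with $g=q=8$ and $c=1/(g-f)$. This is the least mesh bandwidth at which $R^\star=g-f$.

\begin{table}[ht]
\centering\small
\caption{Rates when each of eight servers loses $f$ of its eight NICs.}
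\label{tab:eval}
\begin{tabular}{@{}lcccc@{}}
\toprule
& $f=1$ & $f=2$ & $f=3$ & $f=4$\\
\midrule
Surviving NICs per server & 7 & 6 & 5 & 4\\
\Mix & 7 & 6 & 5 & 4\\
Gradient coding, fabric idle & 6 & 4 & 2 & 0\\
Two-phase and single-pass, at most & 4 & 4 & 4 & 4\\
Two-phase with relays, at most & 6.94 & 5.91 & 4.92 & 4\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{\Mix\ needs less fabric.}
By Theorem~\ref{thm:twophase}, a two-phase algorithm reaches rate $g-f$ on this pattern only if $c\ge2/g$. \Mix\ reaches it at $c=1/(g-f)$. The ratio is $2(1-f/g)$.

\smallskip\noindent\textbf{The gain in time is largest when servers do not relay.}
At $c=1/(g-f)$, single-pass two-phase algorithms have rate at most $g/2$, so \Mix\ is at least $2(1-f/g)$ times faster. Against algorithms that are rebuilt for the pattern and relay through servers, the gap we prove in this example is below $2\%$. There the benefit is mainly that no rebuilding is needed.

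\section{Conclusion}

With computing switches and a few NIC failures per server, the rate that AllReduce can guarantee is essentially the rate of a transfer between the two worst servers. The match is exact on meshes up to the threshold of one half, and on every fabric with $g\ge3$ when $f_2\le1$. On general fabrics with $2\le f_2\le g/3$ a factor $1+\eps$ remains in the term $\kappa$, and we do not know whether it can be removed.

The optimality is in the worst case over failure locations, and particular patterns can allow more. The code runs at the rate of its budget even when fewer NICs fail. It also asks more of a switch than addition: it needs linear algebra over a large field, on blocks that may be long for general fabrics. Latency, floating-point accuracy and the cost of constructing the code are not addressed here.

\appendix

\section{Summary of Optimality Results}

Let $f_2\le f_1\le g/2$. The first three statements concern the worst pattern within the budget, as $n\to\infty$.
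\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item On a mesh, \Mix\ is optimal among all algorithms for every $q$.
\item On any fabric with $f_2\le1$ and $g\ge3$, it is optimal among single-pass algorithms for every $q$. It is also optimal among all algorithms in the worst case over $q$.
\item On any fabric with $f_2\le g/3$, the statements of item 2 hold up to a factor $1+6f_2\eps/g$ in time. Indeed, the achieved rate is at least $g-f_1-f_2\ge g/6$ and falls short of $R^\star$ by at most $f_2\eps$.
\item On any fabric and in any cluster that contains a server with $f_1$ failures, the rate is at most $g-f_1$. So whenever \Mix\ achieves $g-f_1$, it is optimal for that very pattern.
\end{enumerate}

\section{Proof of the Lower Bounds}
\label{app:lower}

We use the following counting fact. Fix all inputs except $m$ coordinates of one input. If these coordinates can be recovered from some collection of transfers, that collection has at least $m$ elements.

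\subsection{Two-Server Bound}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Let server 1 have budget $f_1$ and server 2 have budget $f_2$. Consider the cut with server 1 and a set $A\subseteq V$ on one side. It is crossed by the fabric links leaving $A$, the NICs of server 1 outside $A$, and the NICs of server 2 inside $A$. Its smallest value within the budget is
\begin{align*}
&d(A)+\bigl(r(V\setminus A)-f_1\bigr)^++\bigl(r(A)-f_2\bigr)^+\\
&\qquad=g-f_1-f_2+d(A)+\bigl(f_1-r(V\setminus A)\bigr)^++\bigl(f_2-r(A)\bigr)^+ .
\end{align*}
This is at least $R^\star$, by \eqref{eq:kappa} applied to whichever of $A$ and $V\setminus A$ has at most $g/2$ rails. It equals $R^\star$ when $A$ attains the minimum in \eqref{eq:kappa}, since then $r(V\setminus A)\ge f_1$. Fix such a set $A$ and failure sets that attain this value.

Fix every input except $\mathbf x_1$. Server 2 outputs $\mathbf s$, which determines $\mathbf x_1$.

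For (a), its view is determined by the transfers that cross the cut towards it, so $n\le R^\star T$. For (b), the other servers send only constants. The same transfers still determine the view of server 2.

For (c), choose $A$ with $r(A)\le f$. Let all servers other than server 1 lose the rails of $A$, and put them on the side of server 2. None of their NICs crosses the cut, so its value is still $R^\star$.
\end{proof}

\subsection{The Threshold}

Chen et al.~\cite{chen} bound the traffic between groups of nodes coordinate by coordinate. We need the case of three groups for algorithms that mix coordinates, so we include a proof.

\begin{lemma}[Three groups]
\label{lem:three}
Let $q=3$, and divide the nodes into three groups with one server in each. Every correct algorithm transfers at least $4n$ elements between groups.
\end{lemma}

\begin{proof}
Let the inputs $X_1,X_2,X_3$ be independent and uniform, with sum $S$. Measure entropy in field elements. Let $m_1,m_2,\dots$ be the transfers between groups, and put $\Pi_t=(m_1,\dots,m_t)$. Each value of $\Pi_t$ restricts the inputs to a product set, so they remain independent given $\Pi_t$. The full transcript and any two inputs determine the third. By conditional independence the transcript alone determines it, and so the transcript has entropy $3n$.

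Suppose that $m_t$ goes from group $a$ to group $b$, and let $j$ be the third group. Let $W_t$ consist of $X_b$ and the transfers that $b$ received earlier. Then
\begin{align*}
1\ge H(m_t\mid W_t)&\ge I(m_t;S\mid W_t)+H(m_t\mid\Pi_{t-1},X_b,S)\\
&=I(m_t;S\mid W_t)+H(m_t\mid\Pi_{t-1})-I(m_t;S-X_b\mid\Pi_{t-1}).
\end{align*}
The equality holds because $X_b$ is independent of $(m_t,S-X_b)$ given $\Pi_{t-1}$. Summed over $t$, the first term gives $3n$ by the chain rule at each receiver, and the second also gives $3n$.

For the third term, put $\Phi_t=\sum_iH(S-X_i\mid\Pi_t)-H(S\mid\Pi_t)$. It starts at $2n$ and ends at $0$. Since $X_j$ is independent of $(m_t,S-X_j)$ given $\Pi_{t-1}$, we have
\[
I(m_t;S\mid\Pi_{t-1})\le I(m_t;S-X_j\mid\Pi_{t-1}).
\]
Hence $\Phi_{t-1}-\Phi_t\ge I(m_t;S-X_b\mid\Pi_{t-1})$, and the third term sums to at most $2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
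Put $D=g-f$. A cut between two servers has $a\le g/2$ rails on one side, so its value is at least $a(g-a)/f+(D-a)^+$. If $a\le D$, then $g-a\ge f$ and the value is at least $D$. If $D\le a\le g/2$, then $a(g-a)\ge Df$ and the same holds. The two servers can therefore exchange their inputs at rate $D$, along a maximum flow and its reverse.

For three servers, split the rails into sets $A_1,A_2,A_3$ of sizes $D$, $D$ and $b=g-2D\ge1$. Note that $f=D+b$. Servers 1 and 2 keep exactly $A_1$ and $A_2$. Server 3 keeps $D$ rails, as many as possible of them in $A_3$. Group server $i$ with $A_i$. The links between groups have total bandwidth
\[
\beta=(D-b)^++\frac{D^2+2Db}{D+b}=(D-b)^++D+\frac{Db}{D+b}<2D,
\]
because $Db/(D+b)<\min\{b,D\}$. Counting both directions, Lemma~\ref{lem:three} gives $4n\le2\beta T$. So $n/T\le\beta/2<D$.
\end{proof}

\subsection{Two-Phase Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:twophase}]
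Put $D=g-f$. For a set $U$ of nodes, let $n(U)$ be the number of coordinates owned in $U$. If $U$ contains a server, the counting fact shows that the first phase sends at least $n-n(U)$ elements out of $U$. The second phase sends at least as many into $U$.

Let $U_j$ consist of server $j$ and its $D$ surviving rails. Give weight $1/D$ to each $U_j$, and weight $1-1/D$ to each single server $\{j\}$. Every rail survives for exactly $D$ servers, so every node is covered with weight one. The total weight is $g$. Each of the two bounds above therefore has weighted sum $(g-1)n$.

Because all nodes are covered equally, any transfer leaves the same weight of sets as it enters. So the weighted number of transfers leaving the sets, over both phases, is at least $2(g-1)n$. The bandwidth leaving $\{j\}$ is $D$, and the bandwidth leaving $U_j$ is $D(D-1)+cfD$. Thus
\[
2(g-1)n\le Tg\bigl(2(D-1)+cf\bigr),
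\]
which rearranges to the first claim.

Now let the algorithm be single-pass. A second-phase transfer from server $i$ is a function of $\mathbf s$ and also a function of $\mathbf x_i$. These two vectors vary independently, so the transfer is constant. Hence only rails own coordinates.

Server $j$ has no link to $F_j$, and no server relays. The first phase must therefore bring at least $n(F_j)$ elements into $F_j$ over the fabric. The second must take at least $n(F_j)$ elements out of $F_j$ over the fabric. Every rail lies in exactly $f$ of the sets $F_j$, so each fabric transfer enters as many of them as it leaves. Summing over $j$ gives $2fn\le Tg\cdot cfD$, which is the second claim.
\end{proof}

\section{Algorithm Construction for Arbitrary Fabrics}
\label{app:general}

Applying \eqref{eq:kappa} to $A$ or to its complement shows that
\begin{equation}
\label{eq:middle}
f\le r(A)\le g-f\quad\Longrightarrow\quad d(A)\ge\kappa .
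\end{equation}

\subsection{Anchors}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Choose $h$ supported on $B$ with the largest mass, subject to
\[
0\le h_v\le1,\qquad h(V)\le\kappa,\qquad h(A)\le d(A)\ \text{ whenever } r(A)<f .
\]
We first check \eqref{eq:anchor}. It is immediate if $r(A)<f$. If $f\le r(A)\le g-f$, then $h(A)\le\kappa\le d(A)$ by \eqref{eq:middle}. If $r(A)>g-f$, apply \eqref{eq:kappa} to $V\setminus A$ to see that the right side of \eqref{eq:anchor} is at least $\kappa$.

Suppose that $h(V)<\kappa$. Call $A$ \emph{tight} if $r(A)<f$ and $h(A)=d(A)$. The empty set is tight. If $A$ and $A'$ are tight, submodularity of the cut function gives
\[
d(A\cup A')\le d(A)+d(A')-d(A\cap A')\le h(A)+h(A')-h(A\cap A')=h(A\cup A')<\kappa .
\]
Also $r(A\cup A')<2f\le g-f$. By \eqref{eq:middle} we get $r(A\cup A')<f$, so $A\cup A'$ is tight.

Hence the union $A^*$ of all tight sets is tight. Every $v\in B\setminus A^*$ has $h_v=1$, since otherwise $h_v$ could be increased. Therefore
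\[
h(V)\ge d(A^*)+f-r(A^*)\ge\kappa,
\]
a contradiction.
\end{proof}

\subsection{The Generic Code}

We use the algebraic method of Koetter and M\'edard~\cite{km}.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Put $J=\lceil\sqrt L\rceil$ and run $J+|V|$ rounds. In each round, each direction of link $e$ carries $\lceil\theta c_eL/J\rceil$ symbols. The total is $\theta c_eL+O(\sqrt L)$.

Let each transmitted symbol be a linear combination of the sender's input lanes and the symbols it received in earlier rounds. Let each output lane be a linear combination of everything its rail holds at the end. Take all coefficients to be distinct indeterminates. The entries of the resulting matrix $P$ are polynomials. It suffices to show that each required rank is attained by some choice of coefficients. The product of the corresponding nonzero minors then has a non-root over any large enough $\K$.

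Copying each input lane to the same output lane makes $P_{\bar Q\bar Q}$ the identity.

Now fix $F$. Give each lane of $Q\setminus F$ one unit of supply, and let each lane of $F\setminus Q$ absorb at most one unit. In a set $A\subseteq V$, supply minus absorbing capacity is at most
\[
\theta Lh(A)-L\,|F\cap A|\le\theta Ld(A).
\]
Here $|F\cap A|$ counts rails, and we used \eqref{eq:anchor} together with $|F\cap A|\ge(f-r(V\setminus A))^+$. By the max-flow min-cut theorem, all the supply can be routed with at most $\theta c_eL$ on link $e$.

Decompose this flow into simple paths. Start a fraction $1/J$ of the flow on each path in each of the first $J$ rounds, and advance it one hop per round. This respects the limit of every round and finishes in time. All supplies and capacities in the time-expanded network are integers, so there is also an integral flow. It routes the lanes of $Q\setminus F$ to distinct lanes of $F\setminus Q$, and no two routes share a transmitted symbol.

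Choose the coefficients to forward along these routes, and to copy each lane outside $F\cup Q$ to itself. The columns of $P_{\bar Q\bar F}$ are then distinct unit vectors.

Links have the same bandwidth in both directions. So the same argument applies to the reversed flow, and gives a choice for which the rows of $P_{\bar F\bar Q}$ are distinct unit vectors.
\end{proof}

\subsection{Spreading the Correction}

The random partition below is that of C\u alinescu, Karloff and Rabani~\cite{ckr}.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
If $f=1$, a station is a single rail and has no load. Let $f\ge2$. There are finitely many stations. By the minimax theorem it suffices to prove the following: for all link lengths $w_e\ge0$, some station has
\[
\sum_ew_e\,\mathrm{load}(e)\le\eps_0W,\qquad\text{where } W=\sum_ew_ec_e .
\]
Let $\rho\in[0,\infty]$ be the least radius at which the ball around some rail contains $f$ rails, counting the centre. If $\rho$ is finite, take that centre as the hub and join $f-1$ other rails of the ball to it by shortest paths. The weighted load of this station is at most $\kappa\rho$. We show that every real $\rho'$ with $0<\rho'<\rho$ satisfies $\kappa\rho'\le\eps_0W$. This proves both that $\rho$ is finite and that $\kappa\rho\le\eps_0W$.

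\emph{A random partition.}
Any switch has at most $f-1$ rails within distance $\rho'/2$, because these rails are within $\rho'$ of each other. Choose $t$ uniformly in $(0,\rho'/2]$ and order the rails uniformly at random. Assign each switch to the first rail within distance $t$ of it, if there is one. The switches assigned to one rail form a \emph{cluster}. Every rail lies in a cluster, and every cluster has at most $f-1$ rails.

\emph{Few links are separated.}
Call a link \emph{separated} if some cluster contains exactly one of its ends. Fix a link $e$. List the rails within $\rho'/2$ of one of its ends as $v_1,\dots,v_m$, by increasing distance to the nearer end. Then $m\le2f-2$.

If $e$ is separated, the first rail in the random order that is within $t$ of an end is within $t$ of only one end. The probability that $v_j$ is within $t$ of exactly one end is at most $2w_e/\rho'$. For such a $t$, all of $v_1,\dots,v_j$ are within $t$ of an end, so $v_j$ comes first with probability at most $1/j$. Hence $e$ is separated with probability at most
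\[
\frac{2w_e}{\rho'}\sum_{j=1}^{2f-2}\frac1j\le\frac{2w_e\ln(6f)}{\rho'} .
\]
The expected bandwidth of the separated links is thus at most $2W\ln(6f)/\rho'$.

\emph{Much bandwidth must be separated.}
Merge clusters greedily into disjoint groups, closing a group as soon as it has $f$ rails or more. Each closed group has between $f$ and $2f-2$ rails, and fewer than $f$ rails are left over. So there are at least
\[
\frac{g-f}{2f-2}\ge\frac{g}{3(f-1)}
\]
closed groups. By \eqref{eq:middle}, the links leaving each of them have bandwidth at least $\kappa$. These links are separated, and each leaves at most two groups. Every outcome therefore separates bandwidth at least $\kappa g/(6(f-1))$.

Comparing the two estimates gives $\kappa\rho'\le12(f-1)\ln(6f)\,W/g=\eps_0W$.
\end{proof}

\end{document}
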